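# Partition-Invariant Peer Neighborhoods: Grids, Independence, and a Curved Honeycomb

Claude

*Autonomous unpublished manuscript*

## Abstract

A Peer Neighborhood mechanism scores continuous reports by matching them in a random partition. The Partition-Invariant condition says that a data provider would name the true bin even after seeing the partition. For the Peer Truth Serum, this condition is known to exclude narrow continuous belief updates for a particular prior on a rectangular grid. We ask which priors and which bins allow such updates. For random tilings whose law is invariant under translations and under $x\mapsto -x$, we answer this in every dimension, without assuming convexity or periodicity. The bins must form a grid of parallelepipeds, and the prior must have independent coordinates along that grid. Conversely, every such pair works. The symmetry is essential: one honeycomb with curved edges, suitably scaled, works for every planar prior with a Lipschitz log-density.

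## 1 Introduction

A Center that buys unverifiable data can reward an Agent for agreeing with a Peer. Continuous reports almost never agree exactly, so Richardson and Faltings (2024) count two reports as agreeing when they share a bin of a random partition. They give two conditions on belief updates that make this truthful. The *Partition-Expected* (PE) condition requires the truth to be best on average over the partitions. The *Partition-Invariant* (PI) condition requires the true bin to be best in almost every partition.

PI gives the Center more freedom. It can publish the partition and collect only bin indices, and the incentives survive if its random seed leaks. However, Richardson and Faltings construct a planar prior for which, on a shifted rectangular grid, continuous updates satisfying PI cannot concentrate at the observation. They then turn to PE.

We ask what causes this failure. Is their prior exceptional, and would hexagons, Voronoi cells or random bin sizes do better? We prove three things.

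1. Among random tilings that are invariant under translations and point reflections, only grids allow PI with concentrating updates. They do so only for priors that are products along the grid (Theorem 3.6).
2. Every product prior does allow it (Proposition 3.7). If at most one of its coordinates is Gaussian, the only symmetric design is a uniformly shifted grid with fixed side lengths (Theorem 3.8).
3. Without point reflections, independence is no longer needed. In the plane, a fixed tiling by curved hexagons serves all priors whose log-density has a given Lipschitz bound (Theorem 4.2).

### 1.1 Related Work

Peer prediction was introduced by Miller, Resnick, and Zeckhauser (2005). We use the Peer Truth Serum (Radanovic, Faltings, and Jurca 2016) and its neighborhood extension (Richardson and Faltings 2024; see also Richardson 2024). The latter is the closest work. Our starting point is its observation that PI forces ties at bin boundaries. Its impossibility theorem concerns one constructed prior and rectangular bins.

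Frongillo, Kash, and Monroe (2025) study Agents who turn real signals into discrete reports. They also use indifference at a boundary, and show that a given signal model supports few equilibrium thresholds. Here the Agent's update is free to adapt to the mechanism, and the main obstruction is geometric and appears from dimension two onward. Radanovic and Faltings (2014) handle continuous signals by also requesting a prediction, which we do not.

When three bins meet, our junction argument reduces to a classical fact of choice theory: best and worst choices from a random ranking obey Luce's rule together only in the uniform case (Luce 1959; Block and Marschak 1960). We need a version for any number of bins. We also use Shannon's (1979) theorem on simplicial chambers, and the Darmois–Skitovich theorem as it is used in independent component analysis (Comon 1994).

## 2 Model

Observations lie in $\mathbb R^d$, $d\ge2$. The public prior $R$ has a density that is positive almost everywhere. A *partition space* $(T,\Psi)$ draws $\theta\sim\Psi$ and produces a partition $T(\theta)$. In a given partition, the Agent receives $1/R(\beta)$ if her report and her Peer's lie in the same bin $\beta$, and nothing otherwise. Averaging over $\theta$ gives the Peer Truth Neighborhood Extension.

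After observing $o$, the Agent makes an additive update $\pi_o=(1-\alpha)R+\alpha K$, where $0<\alpha<1$ and the probability measure $K$ is her *update kernel*. Against a truthful Peer, a report in $\beta$ earns $1-\alpha+\alpha K(\beta)/R(\beta)$ in expectation. Thus $K$ *satisfies PI at $o$* if, for $\Psi$-almost every $\theta$, the bin $\beta$ containing $o$ satisfies

$$\frac{K(\beta)}{R(\beta)}>\frac{K(\beta')}{R(\beta')}\qquad\text{for all other }\beta'\in T(\theta).\tag{1}$$

The point mass $\delta_o$ always does. We ask whether it can be smoothed.

**Definition 2.1.** A partition space is *compatible* with $R$ if for every $o$ there are kernels $K_{o,1},K_{o,2},\dots$ with densities that satisfy PI at $o$ and converge weakly to $\delta_o$.

Concentration is the property through which Richardson and Faltings obtain convergent update sequences. We place no restriction on the shape of the kernels or on how they depend on $o$.

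**Definition 2.2.** A *tiling* is a locally finite cover of $\mathbb R^d$ by semialgebraic sets, called bins, that are homeomorphic to a closed $d$-ball and have disjoint interiors. A partition space is *symmetric* if $T(\theta)$ is a measurable random tiling whose law is invariant under all translations and under $x\mapsto-x$.

Bins may be curved or nonconvex. By translation invariance, a fixed point almost surely avoids their boundaries, so the assignment of boundary points does not matter.

**Definition 2.3.** A *grid* is an invertible affine image of the standard tiling by unit cubes. The prior *factorizes over* a grid if the linear coordinates that make the grid axis-parallel are independent under $R$. The *shift space* of a periodic tiling translates it uniformly at random modulo its periods.

The *regular* partition spaces of Richardson and Faltings are the shift spaces of axis-parallel grids. They are symmetric.

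## 3 Symmetric Partition Spaces

In Sections 3.1 and 3.2, fix a symmetric partition space compatible with $R$, together with kernels $K_{o,j}$ for $o\in\mathbb Q^d$.

### 3.1 Walls

An Agent on a boundary must be indifferent among the bins that meet there. This determines how a narrow kernel divides its mass.

**Lemma 3.1.** *Almost every $\mathcal T=T(\theta)$ has the following property. For $\mathcal S=\pm\mathcal T$, all $o\in\mathbb Q^d$ and all $y\in P\in\mathcal S$,*

$$\lim_{j\to\infty}K_{o,j}(P+o-y)=\frac{R(P+o-y)}{\sum_{Q\in\mathcal S,\ Q\ni y}R(Q+o-y)}.\tag{2}$$

Call such a tiling *good*. Comparing it with its reflection rules out curvature.

**Lemma 3.2.** *Every bin of a good tiling is a finite union of convex polytopes.*

Triangulate a good tiling so that each bin is a union of simplices. A *wall* is a $(d-1)$-simplex that separates two different bins. Write $C_yP$ for the tangent cone of $P$ at $y$.

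We next record the directions in which the kernels place their mass. Fix a free ultrafilter on $\mathbb N$. For rational $o$ and a Borel cone $C$, let $\nu_o(C)$ be the ultralimit of $K_{o,j}(o+C)$. For other $o$, take the ultralimit of $\nu_{o_i}(C)$ along rational points $o_i\to o$. Each $\nu_o$ is a finitely additive probability that vanishes on null cones and does not depend on the tiling. The right side of (2) is continuous in $o$, so for all $o$,

$$\nu_o(C_yP)=\frac{R(P+o-y)}{\sum_{Q\in\mathcal S,\ Q\ni y}R(Q+o-y)}>0.\tag{3}$$

For a unit normal $n$ of a wall, put $h_n(o)=\nu_o\{z:n\cdot z>0\}$ and $\phi_n=h_n/(1-h_n)$.

**Lemma 3.3.** *The function $h_n$ is continuous and nonconstant, depends only on $n\cdot o$, and takes the value $1/2$. If $n$ points from $P$ into $Q$ across a wall of $\pm\mathcal T$, then for every $y$ in the hyperplane of that wall,*

$$\phi_n(o)=\frac{R(Q+o-y)}{R(P+o-y)}.\tag{4}$$

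Appendix A.1 proves these three lemmas. We will often use one consequence. For linearly independent normals, the values $h_n(o)$ can be varied separately, and they can all be made equal to $1/2$.

### 3.2 Junctions

Suppose that $k\ge3$ bins meet around a face of codimension two. We show that (3) and (4) force $8/k$ to be a Laplacian eigenvalue of the $k$-cycle. This happens only for $k=4$, and then the walls must cross without bending.

**Lemma 3.4.** *The bins of a good tiling are the closed cells of a locally finite hyperplane arrangement. No three of the hyperplanes share a flat of codimension two.*

Where hyperplanes cross, (4) makes the corresponding half-spaces independent under $\nu_o$. This is impossible with too many directions.

**Lemma 3.5.** *Up to sign, the hyperplanes have exactly $d$ normals, and these are linearly independent.*

Both lemmas are proved in Appendix A.2.

### 3.3 The Classification

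**Theorem 3.6.** *If a symmetric partition space is compatible with $R$, then almost every $T(\theta)$ is a grid over which $R$ factorizes.*

**Proposition 3.7.** *If $R$ factorizes over a grid, then the shift space of that grid is compatible with $R$. The kernels can be supported in any given neighborhood of the observation.*

Hence a prior admits a compatible symmetric partition space exactly when it is an invertible linear image of a product measure. The Center also has little choice in how it randomizes.

**Theorem 3.8.** *In a symmetric partition space compatible with $R$, outside a null set of parameters, any two grids that share a wall direction have the same spacing in that direction. If the coordinates of $R$ are independent and at most one is Gaussian, then the compatible symmetric partition spaces are exactly the regular ones.*

See Appendix A.3 for the proofs.

## 4 Breaking the Symmetry

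A flat wall presents the same half-space to the kernel at each of its points. A curved wall presents a different half-space at each point, so the kernel can respond to each point separately. Reflection removes this freedom by presenting every half-space a second time. We therefore use a tiling whose edges, modulo periods, never repeat a tangent direction.

**Definition 4.1.** Identify $\mathbb R^2$ with $\mathbb C$. Let $\rho=\pi/6$ and

$$\gamma(s)=\int_0^s e^{i\rho v}\,dv,\qquad 0\le s\le1.$$

This is a circular arc of length one that turns through $30^\circ$. Take the regular hexagonal tiling that has $[0,\gamma(1)]$ as an edge. Label its vertices alternately $A$ and $B$, with $0$ labeled $A$. Replace each edge by a rotated and translated copy of $\gamma$ running from its $A$-end to its $B$-end. The result is the *curved honeycomb* $\mathcal H$.

Each arc lies in the triangle with base angles $15^\circ$ over its chord, so the arcs do not cross. The bins are translates of one curved hexagon of diameter at most $2$, whose sides bulge alternately outward and inward.

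**Theorem 4.2.** *There is an absolute constant $\varepsilon>0$ with the following property. Suppose that the log-density of a planar prior $R$ is $(\varepsilon/\ell)$-Lipschitz on the disc of radius $3\ell$ about $o$. Then every neighborhood of $o$ supports a kernel with a density that satisfies PI at $o$ for the shift space of $\ell\mathcal H$.*

*In particular, this one partition space is compatible with every prior whose log-density is $(\varepsilon/\ell)$-Lipschitz.*

Appendix B constructs the kernels. They satisfy (1) exactly, for every shift that does not put $o$ on a boundary.

## 5 Examples

**Common partitions.** Shifted regular hexagons, shifted equilateral triangles, shifted brick walls and Poisson–Voronoi tessellations are symmetric and are not grids. They are compatible with no prior. By Theorem 3.8, neither are uniformly shifted axis-parallel grids with nonconstant random side lengths.

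**Gaussian priors.** Any nonzero correlation makes every regular partition space incompatible. Shearing the grid to decorrelate the coordinates restores compatibility.

**Student priors.** A bivariate Student density is proportional to $(1+q(x))^{-c}$, where $q$ is a positive definite quadratic form, and it keeps this form in all linear coordinates. Factorization would require

$$1+q(x_1,x_2)=(1+q(x_1,0))(1+q(0,x_2)),$$

which fails by degree. So no symmetric partition space is compatible with it. Its log-density is Lipschitz, so a sufficiently fine curved honeycomb is compatible with it. Tossing a fair coin between that honeycomb and its point reflection makes the space symmetric and destroys compatibility.

## 6 Conclusion

For symmetric designs, Partition-Invariant truthfulness with narrow continuous updates characterizes both the grid and the independence of the prior. Curved bins without that symmetry remove the independence requirement in the plane.

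These results concern the existence of PI updates. They do not assert that a particular Agent uses such an update, and they do not restrict mechanisms that rely only on PE. We have not classified all asymmetric designs or extended Theorem 4.2 to higher dimensions.

## Appendix A: Symmetric Partition Spaces

### A.1 Walls

**Proof of Lemma 3.1.** By symmetry and Fubini's theorem, almost every $\mathcal T$ satisfies (1) for all rational $o$, all $j$, and the tilings $\pm\mathcal T+x$ for Lebesgue-almost every $x$. The masses $K_{o,j}(P+x)$ and $R(P+x)$ are continuous in $x$, and each bin is the closure of its interior. Hence, for every $x$, each closed bin containing $o$ maximizes $K_{o,j}/R$. These bins therefore have equal ratios. They cover a neighborhood of $o$, so their total kernel mass tends to one. Taking $x=o-y$ gives (2). ∎

**Proof of Lemma 3.2.** For distinct bins $P,Q$, define the continuous functions

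$$\sigma(x)=\frac{R(Q+x)}{R(P+x)+R(Q+x)},\qquad \tilde\sigma(x)=\frac{R(-P+x)}{R(-P+x)+R(-Q+x)}.$$

The function $\sigma$ is not constant. Otherwise $R*(1_{-Q}-c1_{-P})=0$ for some $c$. Since $\hat R\neq0$ near the origin, the entire function $\hat1_{-Q}-c\hat1_{-P}$ would vanish, which is impossible.

Suppose that $P$ and $Q$ are locally separated by a smooth graph $\Sigma=\{y(u)=(u,f(u))\}$ over an open ball, with $Q$ above. Let $\chi$ be continuous with compact support in the ball. For small $z=(v,t)$ and $u\in\operatorname{supp}\chi$,

$$z\in Q-y(u)\iff t\ge f(u+v)-f(u),$$
$$z\in -P+y(u)\iff t\ge f(u)-f(u-v).$$

The second condition at $u+v$ is the first condition at $u$. So the integrals of the two indicators against $\chi$ differ by at most $\|\chi(\cdot+v)-\chi\|_1$, which tends to zero with $z$. Average over $o+z\sim K_{o,j}$ and use (2) and dominated convergence. This gives

$$\int\chi(u)\,[\sigma(o-y(u))-\tilde\sigma(o+y(u))]\,du=0.$$

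By continuity, $\sigma(x)=\tilde\sigma(x+2y)$ for all $x\in\mathbb R^d$ and $y\in\Sigma$. Consequently,

$$\sigma(x+2(y-y'))=\sigma(x)\qquad(y,y'\in\Sigma).\tag{5}$$

The periods of $\sigma$ form a proper closed subgroup of $\mathbb R^d$. Its identity component is a proper linear subspace, and it contains the connected set $2(\Sigma-y')$. Thus $\Sigma$ lies in a hyperplane.

Now take a finite smooth semialgebraic stratification of the bins that meet $P$ (Bochnak, Coste, and Roy 1998, Chapter 9). Each connected $(d-1)$-dimensional stratum of $\partial P$ is locally a graph as above, so it lies in a hyperplane. The rest of $\partial P$ has dimension at most $d-2$ and cannot disconnect an open cell of these finitely many hyperplanes. Hence $P$ is a union of closed cells. These are bounded, so they are polytopes. ∎

**Proof of Lemma 3.3.** At a relative interior point $y$ of the wall, (3) gives $h_n(o)=\sigma(o-y)$. This function is continuous and nonconstant. By (5) it is invariant under translations in $n^\perp$. Equation (4) follows, and the same argument applies to $-\mathcal T$.

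Suppose that $h_n>1/2$ everywhere. Then $R(Q+x)>R(P+x)$ for all $x$, and integration over $x$ gives $\operatorname{vol}Q>\operatorname{vol}P$. In $-\mathcal T$, the normal $n$ points from $-Q$ into $-P$, so we also get $\operatorname{vol}P>\operatorname{vol}Q$. This is a contradiction. Likewise $h_n<1/2$ cannot hold everywhere, so $h_n$ takes the value $1/2$. ∎

### A.2 Junctions

**Proof of Lemma 3.4.** Let $y$ be a relative interior point of a $(d-2)$-simplex on a bin boundary. Near $y$, the tiling is the product of $\mathbb R^{d-2}$ with a planar fan. Each bin present occupies a single sector, because a boundary point of a topological ball has arbitrarily small neighborhoods that meet its interior in a connected set.

List the rays counterclockwise as $r_i$, $i\in\mathbb Z/k$. Let $C_i$ be the sector from $r_i$ to $r_{i+1}$, and let $H_i$ be the half-plane swept counterclockwise from $r_i$. Identify these with the corresponding cones in $\mathbb R^d$, and put

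$$m_i=\nu_o(C_i),\qquad m_i^*=\nu_o(-C_i),\qquad h_i=\nu_o(H_i).$$

Equations (3) and (4), applied to $\mathcal T$ and to $-\mathcal T$, give

$$h_i=\frac{m_i}{m_{i-1}+m_i},\qquad 1-h_i=\frac{m_i^*}{m_{i-1}^*+m_i^*}.$$

Thus $m_i^*$ is proportional to $1/m_i$. Also $1_{H_i}-1_{H_{i+1}}=1_{C_i}-1_{-C_i}$ almost everywhere, so $h_i-h_{i+1}=m_i-m_i^*$. Explicitly,

$$\frac{m_i}{m_{i-1}+m_i}-\frac{m_{i+1}}{m_i+m_{i+1}}=m_i-\frac{1/m_i}{\sum_l1/m_l},\qquad \sum_i m_i=1.\tag{6}$$

If $k=2$, then $h_0+h_1=1$ for all $o$. By Lemma 3.3 the two normals are parallel, so the rays are opposite.

*If $k\ge3$, then $k=4$.* Some two consecutive rays, say $r_0$ and $r_1$, are not parallel. Choose $o$ with $h_0=h_1=1/2$. Whenever $h_i=h_{i+1}=1/2$, we have $m_{i+1}=m_i=m_i^*=m_{i+1}^*$, and hence $h_{i+2}=1/2$. So at this $o$, every $m_i$ equals $1/k$.

The map $o\mapsto(m_i)$ is continuous and nonconstant, so the uniform vector is not an isolated solution of (6). The linearization of (6) there must therefore have a nonzero solution. Writing $m_i=(1+e_i)/k$ with $\sum e_i=0$, the linearization is

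$$2e_i-e_{i-1}-e_{i+1}=\frac8k\,e_i.$$

A rational eigenvalue of an integer matrix is an integer, so $k\in\{4,8\}$. The Laplacian of the $8$-cycle has eigenvalues $0,\ 2\pm\sqrt2,\ 2,\ 4$, and none equals $1$. Hence $k=4$.

*The four rays form two lines.* After shifting the indices by two if necessary, $C_0\cup C_1$ has angle at most $\pi$. It then lies in both $H_0$ and $-H_2$, so

$$h_0=\frac{m_0}{m_3+m_0}\ge m_0+m_1,\qquad 1-h_2=\frac{m_1}{m_1+m_2}\ge m_0+m_1.$$

The average of the left sides, with weights $m_3+m_0$ and $m_1+m_2$, equals $m_0+m_1$. So both are equalities, and $h_0=1-h_2$ for all $o$. Lemma 3.3 gives $r_2=-r_0$. In the same way, $r_3=-r_1$.

*Walls extend to hyperplanes.* Let $H$ be the hyperplane of a wall, and let $W$ be the union of the walls in $H$. If $W\ne H$, join a point of $W$ to a point of $H\setminus W$ by a generic segment, which avoids all simplices of dimension at most $d-3$. Its last point in $W$ lies in the relative interior of a $(d-2)$-simplex. Near that point the bin boundaries form one or two full hyperplanes, one of which is $H$. So $W$ continues along the segment, a contradiction.

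The bin boundaries are therefore a union of hyperplanes. Bin interiors are connected, so the bins are the closed cells. Three hyperplanes through a flat of codimension two would give $k\ge6$. ∎

**Proof of Lemma 3.5.** Choose one normal for each wall direction. Regard the signs $s_n=\operatorname{sgn}(n\cdot z)$ as random variables under $\nu_o$, always finitely many at a time. Let $S(y)$ be the set of normals of the hyperplanes through $y$.

By (3), every chamber of the central arrangement with normals $S(y)$ has positive mass. By (4), crossing $n^\perp$ in the direction $n$ multiplies this mass by $\phi_n$. In particular, if $S(y)$ is linearly independent, then its signs are independent.

We also use an elementary fact. If every $N-1$ of $N$ signs are independent, with marginal laws $p_i$, then their joint law is

$$\prod_i p_i(s_i)+c\prod_i s_i\tag{7}$$

for some $c$. Indeed, it has the same Fourier–Walsh coefficients as the product law, except possibly the top one.

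*Step 1: every $S(y)$ is linearly independent.* Otherwise choose a dependent $S=S(y)$ of least rank $r$. Lemma 3.4 gives $r\ge3$.

Take $r-1$ independent normals in $S$, and a generic point $y'$ on the intersection of their hyperplanes through $y$. Then $S(y')$ has rank $r-1$, so by minimality it consists of exactly those normals. Their signs are therefore independent, and their span contains no other member of $S$.

Shannon (1979) proved that every finite central arrangement of rank $r$ has a chamber bounded by exactly $r$ hyperplanes. Let $C$ be such a chamber for $S$, with inward normals $n_1,\dots,n_r$. Every other $n\in S$ has the form $\sum a_in_i$. All $a_i$ are nonzero by the previous paragraph. They have the same sign, because $n^\perp$ does not cut $C$.

Choose $o$ with $h_{n_1}=\dots=h_{n_r}=1/2$. Let $O$ be the orthant where $s_{n_1}=s_{n_2}=-1$ and $s_{n_3}=\dots=s_{n_r}=1$. By (7), $\nu_o(O)=\nu_o(C)$.

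No other hyperplane meets the relative interior of the face $\overline C\cap n_1^\perp\cap n_2^\perp$. So crossing $n_1^\perp$ and then $n_2^\perp$ near that face leads to a chamber $C'\subseteq O$, and $\nu_o(C')=\nu_o(C)$. But $S$ contains some other normal, and its hyperplane cuts $O$ because $r\ge3$. Thus $O$ contains a second chamber of positive mass, a contradiction.

*Step 2: the set of all normals is linearly independent.* Otherwise take a minimal dependent set $n_0,\dots,n_r$, where $r\ge2$. Orient it so that $\sum a_in_i=0$ with all $a_i>0$. Write $h_i$ and $\phi_i$ for $h_{n_i}$ and $\phi_{n_i}$.

Hyperplanes with any $r$ of these normals have a common point. By Step 1, any $r$ of the signs are independent, so (7) applies. The two constant sign patterns are impossible, which gives

$$c=-\prod_i h_i,\qquad (-1)^{r+1}c=-\prod_i(1-h_i).$$

Hence $r+1$ is even. The pattern that is negative exactly at indices $0,1$, and its opposite, have masses

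$$\big((\phi_0\phi_1)^{-1}-1\big)\prod_i h_i\qquad\text{and}\qquad(\phi_0\phi_1-1)\prod_i(1-h_i).$$

Both are nonnegative, so $\phi_0\phi_1=1$ for every $o$. This contradicts Lemma 3.3.

Finally, the bins are bounded, so the normals span $\mathbb R^d$. ∎

### A.3 The Classification

**Proof of Theorem 3.6.** By Lemmas 3.4 and 3.5, a good tiling is a product of interval partitions in the coordinates $n_i\cdot x$. Let $R_i$ be the marginals of $R$ in these coordinates, and view $\phi_{n_i}$ as a function $\phi_i$ of one variable.

Suppose that consecutive intervals in direction $i$ have lengths $\ell,\ell'$. Let $D$ be a product of partition intervals in the other directions. By (4), for all $u\in\mathbb R$ and $x\in\mathbb R^{d-1}$,

$$R([u,u+\ell']\times(D+x))=\phi_i(u)\,R([u-\ell,u]\times(D+x)).\tag{8}$$

Summing over $D$ gives

$$\phi_i(u)=\frac{R_i[u,u+\ell']}{R_i[u-\ell,u]}.\tag{9}$$

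The reflected tiling gives the same formula with $\ell$ and $\ell'$ exchanged. Since $R_i$ has full support, $\ell=\ell'$. So the tiling is a grid.

Let $R'=\bigotimes_iR_i$. By (8) and (9), in every translate of the grid the ratio $R(\beta)/R'(\beta)$ is equal on adjacent bins. It is therefore constant, and summing over the bins shows that the constant is one. Thus $(R-R')*1_{-\beta}=0$ for a bin $\beta$. The Fourier transform of $1_{-\beta}$ is nonzero on a dense set, so $R=R'$. ∎

**Proof of Proposition 3.7.** Use coordinates in which the grid consists of unit cubes, and let $0<\delta<1/2$. The function

$$g_i(t)=\frac{R_i[t-1,t]}{R_i[t-1,t+1]}$$

is locally absolutely continuous with values in $(0,1)$. Let $G_i(t)$ be the truncation to $[0,1]$ of

$$g_i(o_i)+\int_{o_i}^t\big(|g_i'(u)|+1/\delta\big)\,du.$$

This is the distribution function of a measure $K_i$ with a density supported in $[o_i-\delta,o_i+\delta]$. Moreover, $G_i(t)-g_i(t)$ has the sign of $t-o_i$.

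At most one cut meets this support. If the cut is at $t$, the interval to its left has a larger ratio $K_i/R_i$ than the interval to its right exactly when $G_i(t)>g_i(t)$, and a smaller one exactly when $G_i(t)<g_i(t)$. So, unless $o_i$ is itself a cut, the interval containing $o_i$ is the unique maximizer. For $K=\bigotimes_iK_i$ the ratios multiply, which proves (1). ∎

**Proof of Theorem 3.8.** Suppose that two good grids share a wall direction and have spacings $a<b$ in it. Let $R_1$ be the corresponding marginal. Since $\nu_o$ does not depend on the grid, (9) gives

$$\frac{R_1[u,u+a]}{R_1[u-a,u]}=\frac{R_1[u,u+b]}{R_1[u-b,u]}=\frac{R_1[u+a,u+b]}{R_1[u-b,u-a]},$$

where the last equality follows by subtraction. Put $F(t)=R_1[t,t+b]$ and $E(t)=R_1[t,t+b-a]$. Then $F(u)/F(u-b)=E(u+a)/E(u-b)$, so

$$J(u)=\int_{u-b}^{u+a}\log E-\int_{u-b}^{u}\log F$$

has derivative zero. But $E\le F$, so $J(u)\le\int_u^{u+a}\log E\to-\infty$ as $u\to\infty$. This contradiction proves the first claim.

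The Darmois–Skitovich theorem states that if $X_1,\dots,X_d$ are independent, and $\sum a_iX_i$ is independent of $\sum b_iX_i$, then $X_i$ is Gaussian whenever $a_ib_i\ne0$.

Let $X\sim R$, and let $MX$ be the independent coordinates of a good grid. By that theorem, all columns of $M$ except possibly one, say the last, have a single nonzero entry. These entries lie in different rows, because $M$ is invertible. The remaining row gives a nonzero multiple of $X_d$. Every other row gives a variable $aX_i+bX_d$ independent of $X_d$, which forces $b=0$.

So all good grids are axis-parallel, and by the first claim they are translates of one grid. The law of the shift is translation invariant, hence uniform. The converse is Proposition 3.7. ∎

## Appendix B: Breaking the Symmetry

**Proof of Theorem 4.2.** Translate and rescale so that $o=0$ and $\ell=1$. We choose a small absolute constant $\tau$, then $\varepsilon$ small compared with $\tau$, and then any sufficiently small $\eta$. Constants in $O(\cdot)$ are absolute. The kernel $K$ will be supported within distance $O(\eta)$ of $0$.

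For a bin $P$ of $\mathcal H$, put

$$k_P(y)=K(P-y),\qquad w_P(y)=R(P-y).$$

We must make $P$ the unique maximizer of $k/w$ whenever $y$ is interior to $P$. Only bins within $O(\eta)$ of $y$ can have kernel mass. For these bins, $\log w_P$ is $\varepsilon$-Lipschitz in $y$. They have equal areas, so the ratios of their weights are $1+O(\varepsilon)$.

Modulo periods, $\mathcal H$ has two vertices and three edges. It is invariant under rotation by $120^\circ$ about a vertex. It is also invariant under reflection in the perpendicular bisector of a chord, which exchanges $A$ and $B$. We describe the construction for the edge $\gamma$ and its $A$-end, and repeat it for the other edges and ends using their own weights.

### B.1 Twelve Sectors

For small $z$, let $\kappa=\kappa(|z|)=\arcsin(\rho|z|/2)$. The point $\gamma(s)+z$ lies inside the circle carrying $\gamma$ exactly when

$$\rho s+\kappa<\arg z<\pi+\rho s-\kappa.\tag{10}$$

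For $m\in\mathbb Z/6$, define curved sectors near $0$ by

$$X_m=\{60^\circ m+\kappa<\arg z<60^\circ m+30^\circ-\kappa\},$$
$$Z_m=\{60^\circ m+30^\circ-\kappa<\arg z<60^\circ(m+1)+\kappa\}.$$

Up to boundaries, the bins seen from a vertex are:

- $X_m\cup Z_m\cup X_{m+1}\cup Z_{m+1}$ with $m$ even, at an $A$-vertex;
- $Z_m\cup X_{m+1}\cup Z_{m+1}\cup X_{m+2}$ with $m$ odd, at a $B$-vertex.

Let $P$ and $Q$ be the bins to the left and right of $\gamma$. Let $N_A$ and $N_B$ be the third bins at its ends. For small $z$, the path $s\mapsto\gamma(s)+z$ stays in these four bins. Since edges meet at $120^\circ$, it can leave $N_A$ but not enter it, and it can enter $N_B$ but not leave it. If $z\in Z_m$, the path never meets $\gamma$, because all short chord vectors of $\gamma$ lie in $\overline{X_0}\cup\overline{X_3}$. Its itinerary is therefore as follows.

| $Z_0$ | $Z_1$ | $Z_2$ | $Z_3$ | $Z_4$ | $Z_5$ |
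|---|---|---|---|---|---|
| $P\to N_B$ | $P$ | $N_A\to P$ | $N_A\to Q$ | $Q$ | $Q\to N_B$ |

On $Z_2$ and $Z_3$, let $a(z)$ be the time at which the path leaves $N_A$. It solves $\gamma(a)+z=e^{\pm2\pi i/3}\gamma(v)$, with the plus sign on $Z_2$. By the inverse function theorem, each of these two functions extends smoothly to a neighborhood of $0$. Their differentials at $0$ are nonzero and vanish in the directions $120^\circ$ and $240^\circ$, respectively.

By symmetry, every $Z_m$ carries two such times: a time $a$ measured from the $A$-end of one edge, and a time $b$ measured backward from the $B$-end of another. Reflection in the bisector of $Z_m$ exchanges them. Their differentials are independent, so $(a,b)$ are smooth coordinates near $0$. These coordinates describe the sectors as follows.

- For odd $m$, the two boundary curves of $Z_m$ are $a=0$ and $b=0$. So $Z_m$ corresponds to the positive quadrant near $0$.
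- For even $m$, the bisector is $a=b>0$. So $Z_m$ contains all points with small $a,b>0$ and $q\le a/b\le1/q$, for some absolute $q\in(0,1)$.

### B.2 The Kernel

Let $U$ be uniform on the disc of radius $\eta/2$ about $0$. We set

$$K=\tau U+\sum_m\xi_m+\sum_m p_m\mu_m,$$

where $\xi_m$ is a measure of mass $x_m$ on $X_m$, and $\mu_m$ is a probability measure on $Z_m$.

For even $m$, let $\mu_m$ spread mass $q^n(1-q)$ uniformly on each coordinate square $[q^{n+1}\eta,q^n\eta]^2$, $n\ge0$. It has a density, and each of $a$ and $b$ is uniform on $[0,\eta]$ under it.

For odd $m$, let $a$ and $b$ be independent under $\mu_m$, with densities on $[0,\eta]$ to be chosen in Section B.3.

To define $\xi_m$, let $r$ have density $8r/\eta^2$ on $[0,\eta/2]$. Let $\lambda_s^+$ and $\lambda_s^-$ be the laws of $re^{i(\rho s+\kappa(r))}$ and $-re^{i(\rho s-\kappa(r))}$. For $s\in[\eta,1-\eta]$ they are carried by $X_0$ and $X_3$, since $2\kappa(r)<\rho\eta$. Define

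$$h(s)=\frac{w_P(\gamma(s))}{w_P(\gamma(s))+w_Q(\gamma(s))}.$$

This function is Lipschitz, with $h=1/2+O(\varepsilon)$ and $h'=O(\varepsilon)$. Put

$$\xi_0=\int_\eta^{1-\eta}\frac{x_0}{1-2\eta}\,\lambda_s^+\,ds,\qquad 
\xi_3=\int_\eta^{1-\eta}\Big(\frac{x_0}{1-2\eta}+h'(s)\Big)\lambda_s^-\,ds.$$

The other two edges define $(\xi_2,\xi_5)$ and $(\xi_4,\xi_1)$. For even $m$, this prescribes $x_{m+3}-x_m$ to be a number of size $O(\varepsilon)$.

We now choose the masses. At each vertex, we require the three values of $k$ to equal the three weights $w$ normalized to sum to one. We also require $k_P(\gamma(\eta))=h(\eta)$, and likewise on the other two edges. With $t_m=x_m+p_m$, these requirements read

$$
\begin{aligned}
\tau/3+t_m+t_{m+1}&=1/3+O(\varepsilon) &&(m\text{ even}),\\
\tau/3+t_m+t_{m+1}-x_m+x_{m+2}&=1/3+O(\varepsilon) &&(m\text{ odd}),\\
\tau u_\eta+t_m+t_{m+1}+t_{m+2}&=1/2+O(\varepsilon) &&(m\text{ even}).
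\end{aligned}\tag{11}
$$

Here $u_\eta=1/2+O(\eta)$ is the $U$-mass of the region (10), which does not depend on $s$. The right sides are specific numbers determined by $R$, and those in each of the first two lines sum to one.

The first and third lines determine all $t_m$ and give $\tau+\sum t_m=1$. The second line then prescribes three differences of the odd-indexed $x_m$, and these differences sum to zero. Setting $x_1=\tau$ therefore gives a solution, with

$$x_m=\tau+O(\varepsilon+\eta),\qquad p_m=\frac{1-7\tau}{6}+O(\varepsilon+\eta).$$

All the masses, and the integrands defining the $\xi_m$, are positive. The measure $K^0=\tau U+\sum\xi_m$ has a density of size $O(\tau/\eta^2)$ on the disc of radius $\eta/2$. A bin boundary has length $O(\eta)$ inside such a disc. So the $K^0$-mass of a bin is $O(\tau/\eta)$-Lipschitz under translation.

### B.3 Bin Edge Conditions

For $s\in[\eta,1-\eta]$, all kernel mass at $y=\gamma(s)$ falls in $P$ and $Q$. Only $\xi_0$ and $\xi_3$ move between these bins as $s$ varies. By (10), $\lambda_v^+$ is counted in $P$ when $v>s$, and $\lambda_v^-$ is counted in $P$ when $v<s$. Thus $k_P(\gamma(s))$ has derivative $h'(s)$. By (11), it equals $h(s)$ throughout this interval.

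For $s\in[0,\eta]$, the table gives

$$k_P(\gamma(s))=p_0+p_1+p_2s/\eta+K^0(P-\gamma(s)),$$
$$k_Q(\gamma(s))=p_4+p_5+p_3G(s)+K^0(Q-\gamma(s)),$$

where $G$ is the distribution function of $a$ under $\mu_3$. No other undetermined distribution appears. We *define* $G$ by requiring $k_Q=k_P(1-h)/h$. The equalities already arranged at $s=0$ and $s=\eta$ give $G(0)=0$ and $G(\eta)=1$. Also $G$ is Lipschitz, and almost everywhere

$$p_3G'(s)=\frac{p_2+O(\tau+\varepsilon)}{\eta}>0.$$

So $G$ is a distribution function with a density.

In this way the six edge ends determine the six marginals of $\mu_1,\mu_3,\mu_5$, one each. The resulting $K$ is a probability measure with a density. Along every edge, the two adjacent bins have equal ratios $k/w$.

A third bin cannot have a larger ratio there. For $s\ge\eta$ we have $k_{N_A}(\gamma(s))=0$. For $s\le\eta$, no mass enters $N_A$, while $\mu_2$ leaves it at a uniform rate. Hence

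$$k_{N_A}(\gamma(s))\le k_{N_A}(\gamma(0))-p_2s/\eta.$$

The share $w_{N_A}/(w_P+w_Q+w_{N_A})$ equals $k_{N_A}$ at $s=0$ and changes by only $O(\varepsilon s)$. So $k_{N_A}$ stays at most this share, and

$$\frac{k_{N_A}}{w_{N_A}}\le\frac{1-k_{N_A}}{w_P+w_Q}=\frac{k_P}{w_P}.$$

The same holds for $N_B$. Thus, at every boundary point, each bin containing that point maximizes $k/w$.

### B.4 Strict Incentives

Now let $P\ne Q$ be arbitrary bins, and let $y$ be interior to $P$. The term $\tau U$ gives $k_P(y)>0$, which settles the case $k_Q(y)=0$.

Otherwise $P$ and $Q$ share an edge, and $y$ is within $O(\eta)$ of it. Take the chord of this edge to be horizontal, with $P$ above and with upward unit normal $n$. The edge makes an angle of at most $15^\circ$ with the horizontal. The adjoining sides of $P$ and $Q$ start at angles of at most $75^\circ$ with it. So, in a fixed neighborhood of the edge, $P$ is the region above a Lipschitz graph and $Q$ is the region below another.

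Write $y=y_0+tn$ with $y_0\in\partial P$ and $0<t=O(\eta)$. On moving from $y_0$ to $y$, no kernel mass leaves $P$ or enters $Q$. Meanwhile $P$ gains a strip of $U$-mass at least $ct/\eta$, for an absolute $c>0$. Since $0<k_P(y_0)\le1$, for small $\eta$ we obtain

$$\frac{k_P(y)}{w_P(y)}\ \ge\ \Big(1+\frac{c\tau t}{\eta}\Big)e^{-\varepsilon t}\,\frac{k_P(y_0)}{w_P(y_0)}\ >\ e^{\varepsilon t}\,\frac{k_Q(y_0)}{w_Q(y_0)}\ \ge\ \frac{k_Q(y)}{w_Q(y)}.$$

The middle inequality uses Section B.3. This proves (1), and letting $\eta\to0$ makes the support arbitrarily small. ∎
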